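# The Cost per Update of Optimal Power Flow Pursuit in Lightly Loaded Alternating-Current Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Bellon, Simonetto, Takáč and Mareček track time-varying alternating-current optimal power flows with an operation count proportional to the number $N$ of buses. We ask how far this can be reduced when each update changes one load. We consider lightly loaded networks without shunts, whose cost (losses plus generation costs) satisfies a proximal Polyak–Łojasiewicz inequality with condition number $\kappa$. For every $\delta>0$, we construct networks with identical lines, one generator and $\kappa=3$ on which tracking to a sufficiently small inverse-polynomial error takes $N^{1-\delta}$ operations per update. This is unconditional for methods whose memory accesses do not depend on the load values. For arbitrary methods with a given polynomial preprocessing time, it holds under the randomized strong exponential time hypothesis. Conversely, $\kappa(\ell+g)\,\mathrm{polylog}(N/\varepsilon)$ operations suffice for error $\varepsilon$ on a network with $\ell$ independent loops and $g$ generators.

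**Index Terms.** Computational complexity, optimization, power system analysis computing.

## I. Introduction

Volatile injections, such as those of solar plants, move the operating point of a grid within seconds. It is therefore natural to pursue the optimum as measurements arrive [2], [3], often in a linearized model. Liu et al. [1] instead keep the alternating-current optimal power flow (ACOPF) problem. Under a Polyak–Łojasiewicz (PL) inequality, they bound the tracking error of randomized coordinate descent and count the operations needed between two updates. For fixed conditioning parameters, their count is $O(Np)$ times a logarithmic factor, where $p$ bounds the number of nonzero entries in a row of the admittance matrix.

If all loads change at once, reading them already takes $N$ operations. Measurements may, however, arrive one at a time, and the output may be a single set-point. A linearized model then needs constant work per update. This raises the question whether the factor $N$ belongs to the method or to the alternating-current model.

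Our answer has two parts. First, the factor is essentially unavoidable at inverse-polynomial accuracy, even for a strongly convex cost and a well-conditioned network with $p\le4$. We prove this unconditionally for methods with load-independent memory accesses (Theorem V.1), and under a standard complexity hypothesis for all methods with polynomial preprocessing (Theorem V.2). Second, under light loading, the factor $N$ can be replaced by the number of loops and generators, up to logarithms and the condition number (Theorem VI.3). On a well-conditioned radial instance with few generators, the work is then polylogarithmic.

*Remark 1.* We measure error by the cost of the power flow that a dispatch induces, whereas [1] uses an augmented Lagrangian. The lower bounds concern errors much smaller than the change in cost that one update can cause. The upper bound assumes a loading at which voltage limits do not bind. All results are asymptotic, and we have not optimized the exponents of the accuracy or of the logarithms.

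## II. The Problem

Consider a connected network with buses $\mathcal N=\{1,\dots,N\}$, a slack bus $0$ with voltage $1$, and a set $\mathcal E$ of lines. It has $\ell:=|\mathcal E|-N$ independent loops. Each line has a nonzero series impedance with nonnegative real and imaginary parts. There are no shunts.

Let $Y$ be the admittance matrix without the row and column of the slack bus. Checking one line at a time gives

$$(1+\mathrm j)Y=A+\mathrm jB,\qquad A\succ0,\qquad -A\preceq B\preceq A,\tag{1}$$

where $A$ is a real grounded Laplacian and $B$ is real and symmetric. Hence $Y$ and its principal submatrices are invertible. Put $Z:=Y^{-1}$, which is symmetric.

A set $\mathcal G$ of $g\ge1$ buses carries generators with quadratic costs $f_i$. The dispatch $u_i=P_i+\mathrm jQ_i$ lies in the box $U$ given by $0\le P_i\le P_{\mathrm{av},i}$ and $|Q_i|\le S_i$. At time $k$ the loads are $d^k$, and the net demand is $s=d^k-u$, with $u_i=0$ outside $\mathcal G$. With $J$ denoting the currents drawn, the ACOPF is

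$$\begin{aligned}\min_{u\in U,\,V,\,J}\quad&\operatorname{Re}(J^*ZJ)+\sum_{i\in\mathcal G}f_i(P_i,Q_i)\\ \text{s.t.}\quad&V=\mathbf 1-ZJ,\qquad V_i\bar J_i=s_i,\qquad 0.95\le|V_i|\le1.05 .\end{aligned}\tag{2}$$

This is the model of [1] with line losses as the system-level objective. Products and quotients of vectors are taken entrywise below. We use a loading condition of the type introduced in [4], [5].

**Assumption II.1 (Light loading).** There are known ratings $a_i>0$ such that $|s_i|\le a_i$ at all times and for all $u\in U$, and $\sum_j|Z_{ij}|a_j\le1/25$ for every $i$.

**Lemma II.2.** *Under Assumption II.1, every $s$ with $|s_i|\le a_i$ has exactly one feasible $V$, and $\|V-\mathbf 1\|_\infty<0.05$.*

*Proof.* The map $V\mapsto\mathbf 1-Z(\bar s/\bar V)$ sends every vector with all $|V_i|\ge0.95$ to within $0.04/0.95<0.05$ of $\mathbf 1$. On the ball of radius $0.05$ it is a contraction with constant $0.04/0.95^2$. ∎

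Thus (2) amounts to minimizing a smooth function $F^k(u)$ over $U$. We denote the minimum by $F^{k,*}$ and omit $k$ when possible.

**Assumption II.3 (Proximal PL inequality [6]).** There are known $L\ge\sigma>0$ such that, at all times, $\nabla F$ is $L$-Lipschitz on $U$ and

$$-L\min_{u'\in U}\Big[\langle\nabla F(u),u'-u\rangle+\tfrac L2\|u'-u\|_2^2\Big]\ge\sigma\,[F(u)-F^*]\qquad(u\in U).$$

We write $\kappa:=L/\sigma$. A $\sigma$-strongly convex function satisfies this inequality: take $u'=u+(u^*-u)/\kappa$, where $u^*$ is the minimizer.

### A. A Perspective on the Problem

We view pursuit as a data-structure problem. A *tracker* first preprocesses the instance. Each *update* then names a bus and gives its load, which may equal the previous value. The tracker responds with a dispatch $u^k\in U$. It has *error* $\varepsilon\le1/2$ if

$$\mathbb E\,[F^k(u^k)-F^{k,*}]\le\varepsilon$$

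for every $k$ and every update sequence fixed in advance.

All data are ratios of $O(\log N)$-bit integers. We count operations on a random-access machine with $O(\log(N/\varepsilon))$-bit words and a read-only random string.

A tracker is *oblivious* if the addresses it accesses depend on the network, the random string and the list of updated buses, but not on the load values. Coordinate descent and gradient methods with a fixed number of steps are of this kind. For other trackers we use the following hypothesis. It follows from the strong exponential time hypothesis for randomized algorithms [7].

**Hypothesis II.4 (Orthogonal vectors).** For every $\gamma>0$ there is $C$ such that no bounded-error algorithm decides in time $O(M^{2-\gamma})$ whether two lists of $M$ vectors in $\{0,1\}^{\lceil C\log_2M\rceil}$ contain an orthogonal pair, one vector from each list.

## III. An Inventory of Approaches and Bounds

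Table I summarizes the bounds discussed in this paper.

**Table I.** Operations per update. The lower bounds are for error $N^{-c}$, with $c$ a sufficiently large constant.

| Setting | Operations | Source |
|---|---|---|
| Linearized model, one generator | $O(1)$ | Section III-B |
| ACOPF, coordinate descent | $O(Np)$ per step | [1] |
| ACOPF, oblivious trackers | $\Omega(N^{1-\delta})$ | Theorem V.1 |
| ACOPF, polynomial preprocessing, Hypothesis II.4 | not $O(N^{1-\delta})$ | Theorem V.2 |
| ACOPF, Assumptions II.1 and II.3 | $\kappa(\ell+g)\,\mathrm{polylog}(N/\varepsilon)$ | Theorem VI.3 |

### A. Repeated Solving

Warm-started nonlinear solvers [3], [8] visit every bus in every iteration. So does the compensation method for weakly meshed networks [9], although it treats the loops separately. We know of no earlier method that tracks (2) to arbitrary accuracy with polylogarithmic work on radial networks.

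### B. Linearization

If $J$ is replaced by $\bar s$ in the losses, the optimal dispatch depends on the loads only through the $g$ entries of $(\operatorname{Re}Z)d^k$ at the generators. For $g=1$, an update then costs $O(1)$ operations on any network. Our lower bounds are therefore due to the nonlinearity.

### C. Lower Bounds

The NP-hardness of power flow feasibility [10] says nothing about the present instances, which can be solved in polynomial time. Khanpour and Talkington [11] prove limits on quantum methods for static power flow. The closest dynamic results we know are the conditional lower bounds of Goranci, Henzinger and Peng [12] for effective resistances. There the equations are linear and the graph changes, whereas our network is fixed.

We borrow several ideas. Reductions from orthogonal vectors are used for dynamic problems in [13] and for kernel computations in [14]. The product-set queries below are those of Jin and Xu [15]. The encoding argument for oblivious trackers follows Brody and Larsen [16]. Our contribution to the lower bounds is to realize such queries in the optimal dispatch of a network.

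## IV. One Family Elaborated: Uniform Networks

Let $z:=(4+3\mathrm j)/5$, so that $|z|=1$. We call an instance *uniform* if:

- the lines within $\mathcal N$ form a graph $H$ of maximum degree three, and every bus also has a line to the slack bus;
- every line has impedance $z$;
- there is one generator, at a bus $o$ without load, with $0\le P\le1/50$, $|Q|\le1/50$ and cost $P^2+Q^2$;
- every other load is either *off* ($d_i=0$) or *on* ($d_i=z/25$).

Then $Z=zG$, where $G=(I+\mathcal L_H)^{-1}$ and $\mathcal L_H$ is the Laplacian of $H$. The matrix $G$ is symmetric and nonnegative, with unit row sums. Moreover, $p\le4$, and $Y$ has condition number at most $7$. With $K:=zJ$ and $\pi:=z\bar s$, we have

$$V=\mathbf 1-GK,\qquad K=\pi/\bar V,\qquad F(u)=|u|^2+\tfrac45K^*GK .\tag{3}$$

A load that is on has $\pi_i=1/25$. The dispatch $u=qz$ gives $\pi_o=-\bar q$.

**Lemma IV.1.** *A uniform instance satisfies Assumption II.1 with $a_i=1/25$. On the disc $|u|<1/25$, it satisfies $\frac32I\preceq\nabla^2F\preceq\frac92I$. Hence Assumption II.3 holds with $\kappa=3$.*

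*Proof.* The first claim follows from the row sums of $G$. Differentiate (3) along a unit direction in $u$, so that $\pi'$ has one nonzero entry, of modulus one:

$$K'=\frac{\pi'}{\bar V}+\frac{\pi\,(G\bar K')}{\bar V^2},\qquad K''=\frac{2\pi'(G\bar K')}{\bar V^2}+\frac{2\pi\,(G\bar K')^2}{\bar V^3}+\frac{\pi\,(G\bar K'')}{\bar V^2}.$$

The matrix $G$ has norm one in $\ell_1$ and in $\ell_2$. Since $|V_i|\ge0.95$ and $|\pi_i|\le0.04$, we get $\|K'\|_2\le1.11$ and $\|K''\|_1\le3$. Also $\|GK\|_\infty\le0.05$. Therefore

$$F''=2+\tfrac85\big(K'^*GK'+\operatorname{Re}K''^*GK\big)\in[1.76,\,4.22].\qquad∎$$

### A. The Construction

Fix an integer $r\ge2$. In this section and the next, implied constants may depend on $r$. Take a list of $n\ge b$ tuples $\tau\in[b]^r$, where $[b]=\{1,\dots,b\}$.

Form a bipartite graph $\mathcal B$. One side consists of $o$ and the *switches* $(j,i)\in[r]\times[b]$. The other side consists of the tuples. Join each tuple $\tau$ to $o$ and to $(1,\tau_1),\dots,(r,\tau_r)$. The graph has $t=1+rb+n$ vertices.

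To obtain $H$, replace each vertex of $\mathcal B$ by a balanced binary tree, its *island*, with one leaf for each incident edge. A vertex of degree at most one becomes a single bus. The root of an island is called a *terminal* and keeps the name of the vertex. Replace each edge by a path of $m$ lines between the corresponding leaves. Only terminals carry loads. Put

$$\lambda:=\frac{3-\sqrt5}{2},\qquad\alpha:=\lambda^{m-1},\qquad R:=\frac1{t\alpha},$$

and take the least $m$ with $R\ge t^{5r+9}$. Then $R\le3t^{5r+9}$, and both $N$ and $\ell$ are $\Theta(n\log n)$.

**Lemma IV.2.** *If terminals $v,v'$ are at distance $h$ in $\mathcal B$, then $G_{vv'}\le\alpha^h$. If $h=1$, then also $G_{vv'}\ge\alpha/(512t^4)$.*

*Proof.* Let $\psi$ be column $v$ of $G$. Its entries lie in $[0,1]$, and in the graph $H$,

$$(1+\deg x)\,\psi(x)=\sum_{x'\sim x}\psi(x')+\mathbb 1[x=v].\tag{4}$$

Along one of the paths $x_0,\dots,x_m$, this is a recurrence with characteristic roots $\lambda^{\pm1}$. Solving it gives

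$$\psi(x_1)=\rho\,\psi(x_0)+\rho'\psi(x_m),\qquad0\le\rho\le1,\qquad\rho'=\alpha\frac{1-\lambda^2}{1-\lambda^{2m}}\in[\alpha/2,\alpha].$$

Let $\mu_h$ be the maximum of $\psi$ over the islands at distance at least $h$ from $v$. For $h\ge1$, apply (4) at a bus attaining $\mu_h$. Its neighbors within its island have values at most $\mu_h$. It has at most one other neighbor, whose value is at most $\mu_h+\alpha\mu_{h-1}$. Hence $\mu_h\le\alpha\mu_{h-1}$, which proves the upper bound.

By (4), $\psi(v)\ge1/4$, and $\psi$ drops by a factor of at most $4$ across a line. An island has depth at most $1+\log_2t$, so passing between its root and a leaf costs a factor of at most $4t^2$. Crossing a path costs a factor of at most $8/\alpha$. Multiplying these factors gives the lower bound. ∎

### B. What the Optimal Dispatch Encodes

Suppose that the loads of some tuples are on and the others are off. A *query* consists of sets $A_1,\dots,A_r\subseteq[b]$. It is a *hit* if some tuple that is on lies in $A_1\times\dots\times A_r$.

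For $y\in\{0,1\}^r$, *pattern $y$* turns the switch $(j,i)$ on exactly when $y_j=1$ and $i\in A_j$. Let $\Delta:=t^{3-(r+2)(5r+9)}$.

**Lemma IV.3.** *Let $t$ be sufficiently large. Under pattern $y$, the optimal dispatch is $q(y)z$ with $q(y)$ real. The alternating sum*

$$q_{[r]}:=\sum_{y\in\{0,1\}^r}(-1)^{r-|y|}q(y)$$

*is at least $3\Delta$ if the query is a hit, and at most $\Delta$ otherwise.*

*Proof.* We expand the losses in trees, solve the optimality condition, and estimate the top coefficient of the solution.

*Step 1: expansion.* For real $\pi$, equation (3) reads

$$K_v=\pi_v\sum_{i\ge0}\Big(\sum_{v'}G_{vv'}K_{v'}\Big)^i,$$

where $v,v'$ range over terminals. Its formal solution is a sum over ordered rooted trees whose vertices are labeled by terminals, with $v$ at the root. A tree contributes the product of $\pi$ over its vertices and of $G$ over its edges. Thus $K^TGK$ is a sum over trees $T$ obtained by joining the roots of an ordered pair of such trees.

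Suppose $|\pi_v|\le1/25$. Induction on the height shows that the series for $K_v$ converges absolutely, with absolute sum at most $1/20$. By Lemma II.2, it gives the actual power flow.

Define the *length* of $T$ as the sum, over its edges, of the distances in $\mathcal B$ between the two labels. Trees of infinite length contribute zero and are ignored.

Now replace $G_{vv'}$ by $R^{\operatorname{dist}(v,v')}G_{vv'}$, and every $\pi_v$ by $1/8$. By Lemma IV.2, the new off-diagonal entries are at most $1/t$, so the row sums are at most $2$. Since $(1/8)/(1-2\cdot\frac14)=1/4$, the same induction bounds each series $K_v$ by $1/4$. Writing $|T|$ for the number of vertices, we obtain

$$\sum_TR^{\operatorname{length}(T)}\,8^{-|T|}\prod_{vv'\in T}G_{vv'}\le t.\tag{5}$$

*Step 2: the optimality condition.* Write each real function on $\{0,1\}^r$ as $\phi=\sum_{S\subseteq[r]}\phi_S\prod_{j\in S}y_j$, and set

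$$\|\phi\|_R:=\sum_S|\phi_S|R^{|S|}.$$

This norm is submultiplicative and bounds every $|\phi(y)|$. The coefficient $\phi_{[r]}$ is the alternating sum of the values of $\phi$.

For real $q$, sort the trees by the number $i$ of vertices labeled $o$:

$$K^TGK=\sum_{i\ge0}\big(\theta_i+\nu_i(y)\big)(-q)^i .$$

Here $\theta_i$ collects the trees with no other label, and $\nu_i$ collects the rest. We have $\theta_1=0$ and $\theta_2=G_{oo}$. The argument for (5), applied to the single terminal $o$, gives $0\le\theta_i\le8^i$.

Consider a tree contributing to the coefficient $\nu_{i,S}$, with $i\ge1$. Replace its edges by shortest paths in $\mathcal B$. Their union is connected and contains $o$, at least $|S|$ switches, and at least one tuple. Hence the length of the tree is at least $|S|+1$. With $\eta:=t/R$, inequality (5) gives

$$\|\nu_i\|_R\le8^i\eta\qquad(i\ge1).$$

Put $\omega:=\frac52+2G_{oo}\in[\frac52,\frac92]$. The condition $\frac{d}{dq}F(qz)=0$ is

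$$\omega q=\nu_1-2\nu_2\,q+\sum_{i\ge3}i\,(\theta_i+\nu_i)(-q)^{i-1}.\tag{6}$$

Regard (6) as an equation for a function $q$ on $\{0,1\}^r$. On the ball $\|q\|_R\le8\eta$, its right side equals $\nu_1+O(\eta^2)$ and has Lipschitz constant $O(\eta)$. By the contraction principle, there is a solution in this ball. It satisfies $\|\omega q-\nu_1\|_R=O(\eta^2)$, and so

$$\omega\,q_{[r]}=\nu_{1,[r]}+O(t^2R^{-r-2}).\tag{7}$$

Evaluating (6) at $y$ gives $(\omega+O(\eta))\,q(y)=\nu_1(y)\ge0$. Therefore $0\le q(y)\le8\eta$, and $q(y)z\in U$. By (3), $F(qz)=F(\bar qz)$, so the derivative in the imaginary direction also vanishes there. By Lemma IV.1, $q(y)z$ is the optimal dispatch.

*Step 3: the top coefficient.* All contributions to $\nu_{1,[r]}$ are nonnegative. If $\tau$ witnesses a hit, one contribution comes from the star with center $\tau$ and leaves $o,(1,\tau_1),\dots,(r,\tau_r)$. By Lemma IV.2 and the choice of $R$,

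$$\nu_{1,[r]}\ge(25\cdot512\,t^5R)^{-r-1}=\Omega(t^4R^{-r-2}).$$

Conversely, suppose that a tree with a nonzero contribution has length exactly $r+1$. The union of its shortest paths then has at most $r+2$ vertices. It must be a star consisting of one tuple $\tau$, the vertex $o$, and switches $(j,\tau_j)$ with $\tau_j\in A_j$ for every $j$.

If $\tau$ were not a label, the tree would connect $r+1$ distinct labels on the same side of $\mathcal B$. Its length would then be at least $2r>r+1$. Hence $\tau$ is a label, its load is on, and the query is a hit.

Without a hit, every contributing tree therefore has length at least $r+2$. Then (5) gives $\nu_{1,[r]}\le8tR^{-r-2}$. Since $\Delta=\Theta(t^3R^{-r-2})$, both claims follow from (7). ∎

**Lemma IV.4.** *For sufficiently large $t$, a tracker with error $\varepsilon$ decides a query using $2^rrb$ updates, with failure probability at most $\sqrt\varepsilon\,N^{O(r^2)}$. The list of updated buses does not depend on the query.*

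*Proof.* For each $y$, update all $rb$ switches in a fixed order to produce pattern $y$. Record the last dispatch $u(y)$. By Lemma IV.1, $\mathbb E|u(y)-q(y)z|\le\sqrt{2\varepsilon}$.

Report a hit if the alternating sum of the numbers $\operatorname{Re}(\bar z\,u(y))$ exceeds $2\Delta$. By Lemma IV.3 and Markov's inequality, the answer is wrong with probability at most $2^r\sqrt{2\varepsilon}/\Delta$. Finally, $t\le N$. ∎

## V. Lower Bounds on the Per-Update Complexity

We begin with the unconditional bound.

**Theorem V.1.** *For every $\delta\in(0,1)$ there are a constant $c$ and arbitrarily large uniform networks on which every oblivious tracker with error $N^{-c}$ uses $\Omega(N^{1-\delta})$ operations for some update. The preprocessing time and the memory may be unlimited.*

*Proof.* Let $r=\lceil2/\delta\rceil$, and use all $n=b^r$ tuples. Start with all loads off. Suppose that every update takes at most $T$ operations.

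Draw $X\in\{0,1\}^n$ uniformly. In a first phase, update the tuples in a fixed order, turning $\tau$ on exactly when $X_\tau=1$. In a second phase, apply Lemma IV.4 to the query $A_j=\{\tau_j\}$ for some $\tau$. If $c$ is large enough, this recovers $X_\tau$ with probability at least $3/4$.

The list of updated buses depends on neither $X$ nor $\tau$. Given the random string $\zeta$, the second phase therefore accesses a fixed set of $O(bT)$ words. Let $\Xi$ consist of their contents and the processor state at the end of the first phase. It has $O(bT\log N)$ bits.

From $\Xi$ and $\zeta$, one can simulate the second phase for any $\tau$. By Fano's inequality, each $X_\tau$ has entropy less than $0.82$ bits given $(\Xi,\zeta)$. Since $X$ is independent of $\zeta$,

$$0.18\,n\le I(X;\Xi\mid\zeta)=O(bT\log N).$$

Thus $T=\Omega(n^{1-1/r}/\log N)$. The claim follows from $N=\Theta(n\log n)$. ∎

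A general tracker can use the load values to decide what to read. The same construction handles this case, now with a sparse list of tuples.

**Theorem V.2.** *Assume Hypothesis II.4. For all $\delta\in(0,1)$ and $a\ge1$ there is $c$ such that no tracker achieves, on all uniform instances, error $N^{-c}$, preprocessing time $O(N^a)$, and $O(N^{1-\delta})$ operations per update.*

*Proof.* Suppose that such a tracker exists for every $c$. Fix any $C$, and take two lists as in Hypothesis II.4.

Put $n=\lceil M^{1/(2a)}\rceil$. Split the first list into $\lceil M/n\rceil$ batches of $n$ vectors, repeating vectors if necessary. Split the coordinates into $r=\lceil4aC/\delta\rceil+1$ blocks of equal length, padding with zeros. A block has $b=O(n^{\delta/2})$ possible values, so each batch is a list of $n$ tuples in $[b]^r$.

For each batch, build the network of Section IV with all tuples on. It has $N=\Theta(n\log n)$ buses and is preprocessed in time $O(M)$.

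For a vector of the second list, let $A_j$ be the set of block values orthogonal to its $j$-th block. This query is a hit exactly when the batch contains a vector orthogonal to it. Decide the query by Lemma IV.4. Since $M\le N^{2a}$, we can choose $c$ so that each query fails with probability at most $1/(3M^2)$.

All answers are then correct with probability at least $2/3$. Up to logarithmic factors, the total time is

$$\frac Mn\cdot M\cdot n^{\delta/2}\cdot n^{1-\delta}\le M^{2-\delta/(4a)}.$$

The saving in the exponent does not depend on $C$, which contradicts Hypothesis II.4. ∎

Adding unloaded isolated vertices to $H$ changes neither $F$ nor $\ell$. Hence, for any fixed $\gamma\in(0,1]$, both theorems hold on networks with $\ell=\Theta(N^\gamma)$, with $\ell^{1-\delta}$ in place of $N^{1-\delta}$. Writing out a dispatch also takes $\Omega(g)$ operations. We next match these bounds.

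## VI. A Matching Algorithm

We divide the network hierarchically and store a polynomial model of each part. This combines ideas from dynamic trees [17] and the fast multipole method [18]. As in holomorphic embedding [19], conjugate quantities are treated as independent variables. The main point is to choose domains for the models that do not shrink from one level to the next.

### A. A Hierarchy of Cells

For $C\subseteq\mathcal N$, let $\partial C$ be the set of its neighbors outside $C$, possibly including the slack bus. Call $C$ a *cell* if $|\partial C|\le2$ and the lines meeting $C$ form a forest.

**Lemma VI.1.**

*(a) There is a set $\mathcal K\supseteq\mathcal G\cup\{0\}$ of $O(\ell+g)$ buses whose complement splits into $O(\ell+g)$ cells $C$ with $\partial C\subseteq\mathcal K$.*

*(b) Every cell $C$ with $|C|\ge2$ splits into $O(1)$ parts, each a single bus or a cell of size at most $|C|/2$.*

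*Proof.* In a rooted forest, closing a vertex set under lowest common ancestors at most doubles its size. Each component left after deleting the closure has at most two neighbors, one above it and one below it.

For (a), root a spanning tree at $0$. Let $\mathcal K$ be the closure of the set containing $0$, the generators and the ends of the $\ell$ remaining lines. Merge components that have the same neighbors. A component with two neighbors is determined by the lower one, so at most $2|\mathcal K|$ cells result.

For (b), choose $v\in C$ whose deletion from $C$ leaves components of size at most $|C|/2$. Close $\partial C\cup\{v\}$ in the forest of lines meeting $C$. The closure has at most six buses, and those in $C$ become single parts. The remaining components fall into $O(1)$ classes according to their neighbors. Within each class, merge parts as long as the size stays at most $|C|/2$. At most three parts remain in each class. ∎

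Applying (a) once and (b) recursively gives a hierarchy with root $\mathcal N$ and height $h=O(\log N)$. Its leaves are single buses.

For a cell $C$, let $E_C\subseteq\mathbb C^C$ be the space of voltage profiles obtained by imposing arbitrary voltages on $\partial C$ and drawing no current in $C$. For a single bus, let $E_C=\mathbb C$. These spaces have three properties:

- $\dim E_C\le2$;
- $E_C$ contains $\mathbf 1$ and the columns of $Z_{C,\mathcal N\setminus C}$;
- restriction to a child $C'$ maps $E_C$ into $E_{C'}$.

Call the numbers $e^TJ_C$, for $e\in E_C$, the *moments* of $J_C$. Since $Z$ is symmetric, they determine the voltage drop $Z_{\mathcal N\setminus C,C}J_C$ outside $C$. The moments of the children determine those of the parent.

### B. Polynomial Models and Their Errors

Put

$$x=(J,\bar J),\qquad\beta=(\bar s,s),\qquad W=\begin{pmatrix}0&\bar Z\\Z&0\end{pmatrix}.$$

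The power flow equations become $x=\beta/(\mathbf 1-Wx)$. From now on, $x$ and $\beta$ are arbitrary complex vectors, and a set of buses indexes both copies of their entries. Let $\|x\|:=\max_i|x_i|/a_i$, and allow $\|\beta\|\le3/2$. Moments of the second copy are taken with $\overline{E_C}$.

For an external voltage drop $w$ on $C$ with $\|w\|_\infty\le1/3$, consider the map

$$x\mapsto\frac{\beta_C}{\mathbf 1-w-W_{CC}\,x},\qquad\|x\|\le4.\tag{8}$$

The denominators have modulus at least $1-\frac13-\frac4{25}>\frac12$. Hence the values have norm at most $3$, and the map is a contraction with constant $6/25$. Its fixed point $\Phi_C(w)$ is holomorphic in $(w,\beta)$, being a uniform limit of iterates. Since $6/(1-6/25)<8$,

$$\|\Phi_C(w)\|\le3,\qquad\|\Phi_C(w)-\Phi_C(w')\|\le8\|w-w'\|_\infty.\tag{9}$$

The actual power flow is $\Phi_{\mathcal N}(0)$. We approximate $\Phi_C$ on the domain

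$$\Omega_C:=\Big\{w\in\overline{E_C}\times E_C:\ |w_i|\le\tfrac1{150}+4\sum_{j\notin C}|W_{ij}|a_j\ \text{ for all }i\in C\Big\},$$

with $\Omega_{\mathcal N}:=\{0\}$. Every $w\in\Omega_C$ satisfies $\|w\|_\infty\le1/6$.

Fix a degree $D$. We define polynomial maps $\Psi_C$ from the leaves upward, starting each time from $x^{(0)}=0$. At a leaf, iterate (8). At any other node, set

$$x^{(n+1)}_{C'}=\Psi_{C'}\big(w_{C'}+W_{C',C\setminus C'}\,x^{(n)}_{C\setminus C'}\big)\qquad\text{for each child }C'.\tag{10}$$

Let $\Psi_C$ be the Taylor polynomial of total degree $D$ of $w\mapsto x^{(D)}(w)$ at $w=0$.

**Lemma VI.2.** *Suppose that $\eta_*:=3\cdot2^{-D}(4D+4)^{h+1}\le1$. Then, on each $\Omega_C$, all iterates have norm at most $4$, and $\|\Psi_C-\Phi_C\|\le\eta_*$.*

*Proof.* Put $\eta_i=3\cdot2^{-D}(4D+4)^{i+1}$ for $i\ge-1$. We prove by induction that the error at height $i$ is at most $\eta_i$.

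Let $w\in\Omega_C$ and $\|x^{(n)}\|\le4$. The second term in the argument of (10) is bounded entrywise by four times the sum of $|W_{\cdot j}|a_j$ over $j\in C\setminus C'$. This is exactly the extra room in the definition of $\Omega_{C'}$, so the argument lies in $\Omega_{C'}$. Consequently, $\|x^{(n+1)}\|\le3+\eta_{i-1}\le4$.

By uniqueness in (8), $\Phi_C(w)$ is a fixed point of (10) when each $\Psi_{C'}$ is replaced by $\Phi_{C'}$. By (9),

$$\|x^{(n+1)}-\Phi_C(w)\|\le\eta_{i-1}+\tfrac8{25}\|x^{(n)}-\Phi_C(w)\|.$$

Thus $\|x^{(D)}-\Phi_C\|\le\frac32\eta_{i-1}+3^{1-D}\le\frac52\eta_{i-1}$. At a leaf, this bound follows directly from the contraction (8).

The domain $\Omega_C$ is invariant under multiplication by complex numbers of modulus at most one. By Cauchy's estimate on lines through the origin, each homogeneous part of a holomorphic map is bounded on $\Omega_C$ by the supremum of the map. Truncation therefore multiplies the last error by at most $D+1$.

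Since $\|\Phi_C\|\le3$ on $2\Omega_C$, the Taylor tail of $\Phi_C$ is at most $3\cdot2^{-D}$ on $\Omega_C$. The total error is at most $\frac52(D+1)\eta_{i-1}+\eta_{i-1}\le\eta_i$. ∎

### C. Per-Update Complexity

At each node other than the root, we store only the moments of $\Psi_C$, in orthonormal bases. These are at most four polynomials of degree $D$ in at most four variables.

> **Algorithm 1: Response to an update at bus $i$**
>
> 1. Recompute the stored polynomials on the path from the leaf $\{i\}$ toward the root.
> 2. Set $u=0$, and repeat $O(\kappa\log(N/\varepsilon))$ times:
>    - recompute the generator leaves and run (10) at the root;
>    - differentiate the resulting cost with respect to $u$;
>    - take a projected gradient step with step size $1/L$.
> 3. Return $u$.

We need one result on linear systems, due to Peng and Spielman [20]. Let $A$ be a grounded Laplacian with $m\le N^{O(1)}$ nonzero entries and eigenvalues between $N^{-O(1)}$ and $N^{O(1)}$. Their approximate inverse chain gives a linear circuit that applies a symmetric matrix $\Pi$ with

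$$0.9A^{-1}\preceq\Pi\preceq1.1A^{-1}.$$

The circuit has size $m\,\mathrm{polylog}\,N$, depth $\mathrm{polylog}\,N$ and polynomially bounded coefficients. It can be found and checked in expected polynomial time.

**Theorem VI.3.** *Under Assumptions II.1 and II.3, there is an oblivious tracker for (2) with error $\varepsilon$ that uses*

$$\kappa\,(\ell+g)\,\log^{O(1)}(N/\varepsilon)$$

*operations per update. Its expected preprocessing time is polynomial in the size of the network and in $\log(1/\varepsilon)$.*

*Proof.* Take $D$ to be a sufficiently large multiple of $\log^2(N/\varepsilon)$. Then $\eta_*$ is smaller than any prescribed fixed power of $\varepsilon/N$.

*Nodes below the root.* By the properties of $E_C$, iteration (10) can be carried out on moments alone, using precomputed matrices of constant size. Since each $\Psi_{C'}$ is a polynomial, discarding terms of degree greater than $D$ after every operation does not change the result. The same holds for (8), where the divisors have nonzero constant terms. Each node costs $D^{O(1)}$ operations, and an update affects $O(\log N)$ nodes.

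*The root.* Let $\mathcal K'=\mathcal K\setminus\{0\}$. For a cell $C$ from Lemma VI.1(a) and $v\in\partial C\setminus\{0\}$, let $e_{C,v}\in E_C$ have boundary value $1$ at $v$ and $0$ elsewhere. Then

$$Z_{C,i}=\sum_{v\in\partial C\setminus\{0\}}Z_{vi}\,e_{C,v}\qquad(i\notin C).\tag{11}$$

Seen from outside $C$, the currents $J_C$ thus act as currents $e_{C,v}^TJ_C$ drawn at the buses $v$. One multiplication by $Z_{\mathcal K'\mathcal K'}$ gives the total voltage drop on $\mathcal K'$. For each child of the root, we subtract its own contribution and, if it is a cell, extend by (11). This gives its argument in (10) in $O(1)$ operations. The conjugate copy is treated in the same way.

The matrix $Z_{\mathcal K'\mathcal K'}$ is the inverse of the admittance matrix $Y'$ of a reduced network. That network is obtained by deleting the dangling trees within the cells and replacing each path through a cell by one line. It has $O(\ell+g)$ lines, and (1) applies to it, say $(1+\mathrm j)Y'=A+\mathrm jB$.

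In the norm induced by $A$, the matrix $I-\frac12\Pi(A+\mathrm jB)$ has norm at most $1.1/\sqrt2<0.8$. The corresponding Richardson iteration therefore applies $Z_{\mathcal K'\mathcal K'}$ to $D^{O(1)}$ bits in $(\ell+g)D^{O(1)}$ operations. The whole iteration at the root has a cost of the same form.

*Gradients.* The losses equal $\operatorname{Re}\sum_i(J_i-\bar s_i)=\frac12\sum_i(x_i-\beta_i)$, and $\sum_ix_i$ is a sum of moments. By Lemma VI.2, the computed and true values differ by at most $\eta_*N^{O(1)}$ whenever $\|\beta\|\le3/2$. Both are holomorphic in $\beta$. By Cauchy's estimate, their gradients differ by at most $\eta_*N^{O(1)}$ when $\|\beta\|\le1$.

Reverse differentiation [21] computes the derivatives for all generators at a constant multiple of the evaluation cost. It uses the same linear solver, because $Z_{\mathcal K'\mathcal K'}$ is symmetric.

*Rounding.* Every stored polynomial is recomputed from its children, so errors do not accumulate over time. The map from the current loads and dispatch to the gradient is a single circuit of depth $D^{O(1)}$.

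Below the root, each $\Omega_C$ contains a Euclidean ball of radius $1/150$ in its subspace. By Cauchy's estimate and Lemma VI.2, all Taylor coefficients of the iterates are at most $2^{O(D)}$. The precomputed matrices have polynomially bounded entries, and all scalar divisors have modulus at least $1/2$.

Hence all intermediate values, and the amplification of errors by each layer, are at most $2^{D^{O(1)}}$. Arithmetic and linear solves accurate to $D^{O(1)}$ bits therefore change the gradient by at most $\eta_*$.

*Optimization.* By smoothness and Assumption II.3, an exact projected gradient step multiplies $F-F^*$ by at most $1-1/\kappa$. On $U$, both $F$ and $\nabla F$ are bounded by $N^{O(1)}$. Since projection is nonexpansive, the gradient error adds at most $\eta_*N^{O(1)}$ to the cost in each step. After $O(\kappa\log(N/\varepsilon))$ steps, the gap is at most $\varepsilon$.

Finally, all iteration counts are fixed, and the recomputed path depends only on the updated bus. The tracker is therefore oblivious. ∎

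## VII. Conclusions

On lightly loaded, well-conditioned instances, the worst-case work per load update at high accuracy is governed by the number of loops and generators. The factor $N$ in [1] can be made polylogarithmic on radial feeders with few generators. On meshed networks it cannot be reduced to $N^{1-\delta}$ by any oblivious method. Under the orthogonal vectors hypothesis, the same holds for every method with polynomial preprocessing. A linearized model of the same hard instances is tracked in constant time.

Two cases remain open. Our hard networks are not planar in general, so planar grids may admit faster trackers. It is also unknown to us whether radial feeders still allow polylogarithmic updates when voltage limits bind.
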